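\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\usc}{\operatorname{usc\text{-}fcns}_+}
\newcommand{\cdf}{\operatorname{cd\text{-}fcns}}
\newcommand{\clip}[2]{\langle #1\rangle_{#2}}

\title{\bf The price of the distribution condition in cdf estimation under stochastic ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}.\quad
Deride, Royset and Urrea estimate a cumulative distribution function (cdf) from two sources by optimizing over nondecreasing functions, which need not be cdfs. Their hat-distance is the multivariate L\'evy metric, and in their relaxed space any two cdfs are joined by a geodesic. We determine how much is lost when only cdfs are admitted. Any two $m$-variate cdfs at distance $r>0$ are joined by a path of cdfs of length at most $3r$, and by $3\lceil r/\delta\rceil-2$ steps of size at most $\delta$. If both are Lipschitz of modulus $\kappa$, then the factor $3$ improves to $3-4/(1+\sqrt{1+\kappa})$, and their average lies within $(1+\kappa)r/(2+\kappa)$ of each. All these constants are optimal in every dimension $m\ge2$, as explicit compactly supported pairs with $r\to0$ show. We also give two-atom data and an ambiguity radius for which the discretization scheme, restricted to cdfs, fails to converge to the solution.

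\bigskip
\noindent{\bf Keywords}:\quad Stochastic ambiguity, hat-distance, L\'evy metric, distribution condition, length metric, quasiconvex metric space.

\section{Introduction}

Suppose that two sources provide cumulative distribution functions (cdfs) $F_0$ and $G_0$ on a compact rectangle $S\subset\R^m$. Deride, Royset and Urrea \cite{DRU} combine them by solving
\begin{equation}\label{eq:problem}
\text{find }\ \hat F\in\operatorname{argmin}_{F\in\mathcal F}\{\,d(F,F_0)\mid d(F,G_0)\le\delta\,\},
\end{equation}
where $d$ is the hat-distance, a surrogate for the hypo-distance. They approximate \eqref{eq:problem} by linear programs and prove convergence, under two assumptions, when $\mathcal F$ consists of all nondecreasing upper semicontinuous (usc) functions with values in $[0,1]$. For $m\ge2$ such a function may violate the \emph{distribution condition}, which asks that every rectangle receive nonnegative mass. That condition enters the experiments of \cite{DRU}, but not their convergence theory.

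The natural improvement is to let $\mathcal F$ be the set of cdfs, and we ask how much of the theory can then be kept. Write $r=d(F_0,G_0)$. The relaxed problem has optimal value $\max\{r-\delta,0\}$, so each unit of ambiguity buys a unit of fit. In geometric terms, $F_0$ and $G_0$ have a midpoint, they are joined by a path of length $r$, and $\lceil r/\delta\rceil$ successive moves within ambiguity sets of radius $\delta$ lead from one to the other. We find the exact replacements for these three statements when all intermediate functions must be cdfs.

\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lccc}
\hline
 & relaxed & cdfs & cdfs, $\kappa$-Lipschitz data\\
\hline
radius at which the balls meet & $r/2$ & $r$ & $\frac{1+\kappa}{2+\kappa}\,r$\\
length of a path & $r$ & $3r$ & $\big(3-\frac{4}{1+\sqrt{1+\kappa}}\big)r$\\
number of steps of size $\le\delta$ & $\lceil r/\delta\rceil$ & $3\lceil r/\delta\rceil-2$ & \\
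\hline
\end{tabular}
\end{center}

The entries in the last two columns are upper bounds in every dimension (Theorem~\ref{thm:upper}). In every dimension $m\ge 2$, each of them is attained or approached as $r\to0$, with $r/\delta$ fixed in the last row (Theorem~\ref{thm:lower}). For $m=1$ nothing is lost. Hence the whole price is already paid in the plane. In particular, $3$ is the optimal quasiconvexity constant of the L\'evy metric for $m\ge2$. The last column corresponds to the Lipschitz class and the bounded growth constraint of \cite{DRU}.

The hypo-distance was brought to stochastic ambiguity by Royset and Wets \cite{RW}. The closest work on the obstruction that we exploit comes from imprecise probability. Omladi\v c and Stopar \cite{OS}, answering a question of Montes et al.\ \cite{MMPV}, construct an imprecise copula that contains no copula. They also characterize the existence of a copula between two bounds by inequalities over unions of rectangles. Our lower bound sums rectangle inequalities in the same spirit. The new difficulties are that the bounds must come from metric balls around two cdfs, and that the estimate must match an upper bound exactly.

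Length metrics have been studied for other distances that compare objects through one-dimensional slices or shifts. Park and Slep\v cev \cite{PS} show that the sliced Wasserstein space is not a length space. Ayhan and Needham \cite{AN} show the same for the erosion distance between persistence diagrams and identify its length metric. Vipond \cite{V} compares the length metric of the matching distance with the interleaving distance. We know of no earlier comparison between the multivariate L\'evy metric and its length metric.

Section~\ref{sec:prelim} fixes notation and treats the relaxed problem. Section~\ref{sec:upper} constructs short paths of cdfs, and Section~\ref{sec:lower} shows that their constants cannot be lowered. Section~\ref{sec:examples} draws consequences for the scheme and for the application in \cite{DRU}.

\section{Preliminaries}\label{sec:prelim}

We equip $\R^m$ with the norm $\|\cdot\|_\infty$ and the componentwise order. We write $\one$ for the vector of ones and $\wedge$ for the componentwise minimum. Let $\D$ be the set of cdfs of Borel probability measures on $\R^m$. For $0<\kappa<\infty$, let $\D_\kappa$ consist of the cdfs that are Lipschitz of modulus $\kappa$ on all of $\R^m$, and put $\D_\infty=\D$. Each $\D_\kappa$ is closed under translations and mixtures.

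For a compact rectangle $S=[\alpha,\beta]$, we follow \cite{DRU} in writing $\usc(S)$ for the nondecreasing usc functions $S\to[0,1]$, and $\cdf(S)$ for the cdfs of probability measures on $S$. We extend $f\in\usc(S)$ to $\R^m$ by the value $f(x\wedge\beta)$ if $x\ge\alpha$ and by $0$ otherwise. This identifies $\cdf(S)$ with a subset of $\D$.

\subsection{The hat-distance as the L\'evy metric}

For nondecreasing usc functions $f,g:\R^m\to[0,1]$, the L\'evy distance $d(f,g)$ is the infimum of the numbers $\eta\ge0$ such that
\begin{equation}\label{eq:levy}
f(x)\le g(x+\eta\one)+\eta\quad\text{and}\quad g(x)\le f(x+\eta\one)+\eta\qquad\text{for all }x\in\R^m.
\end{equation}
It is a metric. By monotonicity and continuity from above, \eqref{eq:levy} holds exactly when $\eta\ge d(f,g)$.

In \cite[Sect.~3]{DRU} the truncation radius satisfies $\rho\ge1$ and $\rho\ge\|x\|_\infty$ for $x\in S$. The hat-distance on $\usc(S)$ is then the infimum of the $\eta\geq 0$ such that $f(x)\le g((x+\eta\one)\wedge\beta)+\eta$ on $S$, and likewise with $f$ and $g$ exchanged. It therefore equals the L\'evy distance of the extensions. All our results concern this distance.

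\begin{proposition}[Nonexpansive operations]\label{prop:basic}
The following hold for cdfs.
\begin{enumerate}[label=(\roman*)]
\item $d(F(\cdot+z),F(\cdot+z'))\le\|z-z'\|_\infty$.
\item If $d(F_\omega,G_\omega)\le\eta$ for all $\omega$, then mixtures of $\{F_\omega\}$ and $\{G_\omega\}$ with the same mixing law are at distance at most $\eta$.
\item Pushing measures forward by the componentwise projection onto $S$ is a nonexpansive map $\D\to\cdf(S)$ that fixes $\cdf(S)$.
\item For $m\ge2$, taking the marginal of the first two coordinates is nonexpansive. If $F$ is the cdf of $(X,Y)$, call the cdf of $(X,Y,\dots,Y)$ the \emph{lift} of $F$. Lifting preserves distances and does not increase Lipschitz moduli.
\end{enumerate}
\end{proposition}

\begin{proof}
Monotonicity gives (i), and integrating \eqref{eq:levy} gives (ii).

For (iii), let $x^*$ arise from $x$ by replacing each $x_i\ge\beta_i$ with $+\infty$. The image of $F$ equals $F(x^*)$ for $x\ge\alpha$ and vanishes elsewhere. Since $(x+\eta\one)^*\ge x^*+\eta\one$, the inequalities \eqref{eq:levy} pass to the images.

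For (iv), first let $x_3,\dots,x_m\to\infty$ in \eqref{eq:levy}. The lift of $F$ is its composition with $x\mapsto(x_1,\min_{i\ge2}x_i)$. This map is onto, is nonexpansive, and commutes with the addition of $\eta\one$.
\end{proof}

\subsection{Paths, chains, and the relaxed problem}

We study the following version of \eqref{eq:problem}.

\begin{problem}\label{prob:cdf}
Given $F_0,G_0\in\D$ and $\delta\ge0$, minimize $d(H,F_0)$ over all $H\in\D$ with $d(H,G_0)\le\delta$. We denote the infimum by $v(\delta;F_0,G_0)$.
\end{problem}

\begin{definition}[Length metric and step count]
The length of a continuous path $(H_u)_{u\in[0,1]}$ in $(\D,d)$ is the supremum of $\sum_i d(H_{u_{i-1}},H_{u_i})$ over all partitions of $[0,1]$. For $F,G\in\D$, let $\ell(F,G)$ be the infimum of the lengths of such paths from $F$ to $G$. For $\delta>0$, let $N_\delta(F,G)$ be the least $N$ for which there are cdfs $F=H_0,H_1,\dots,H_N=G$ with $d(H_{i-1},H_i)\le\delta$ for all $i$.
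\end{definition}

If the data belong to $\cdf(S)$, then by Proposition~\ref{prop:basic}(iii) none of $v$, $\ell$ and $N_\delta$ changes when $\D$ is replaced by $\cdf(S)$. We may therefore work on $\R^m$.

The next fact is our benchmark. It is elementary, and its proof is the minimum formula familiar from Lipschitz extension \cite{McS}.

\begin{proposition}[The relaxed problem]\label{prop:relaxed}
Let $F_0,G_0\in\cdf(S)$ and $r=d(F_0,G_0)$. There are functions $f_t\in\usc(S)$, $t\in[0,r]$, with $f_0=F_0$, $f_r=G_0$ and $d(f_s,f_t)=|s-t|$. Hence \eqref{eq:problem} with $\mathcal F=\usc(S)$ has optimal value $\max\{r-\delta,0\}$. If $m=1$, then every $f_t$ belongs to $\cdf(S)$.
\end{proposition}

\begin{proof}
For $x\ge\alpha$, put
\[
f_t(x)=\min\{F_0(x+t\one)+t,\ G_0(x+(r-t)\one)+r-t,\ 1\}.
\]
This function is nondecreasing and usc, and $f_t(x)=f_t(x\wedge\beta)$. Its values at $t=0$ and $t=r$ follow from \eqref{eq:levy}. Comparing the three terms one by one gives $f_s(x)\le f_t(x+|s-t|\one)+|s-t|$. Thus $d(f_s,f_t)\le|s-t|$. The triangle inequality turns this into an equality and yields the optimal value. If $m=1$, then $f_t$ is nondecreasing and right-continuous with $f_t(\beta)=1$, so it is a cdf.
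\end{proof}

\section{Existence of short paths}\label{sec:upper}

For $0<\kappa<\infty$, define
\[
\mu_\kappa=\frac{1+\kappa}{2+\kappa},\qquad
\gamma_\kappa=\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1},\qquad
C_\kappa=1+2\gamma_\kappa=3-\frac{4}{1+\sqrt{1+\kappa}},
\]
and let $\mu_\infty=\gamma_\infty=1$ and $C_\infty=3$.

The segment $(1-u)F+uG$ is not a short path: between two distinct point masses it has length $1$, however close they are. Our path first smooths $F$ along the direction $\one$, then exchanges the smoothed $F$ for the smoothed $G$, and finally removes the smoothing. The smoothing is the classical Steklov average
\[
A_sF(x)=\frac12\int_{-1}^1F(x+su\one)\,du,\qquad s\ge0 .
\]

\begin{proposition}[Cost of smoothing]\label{prop:smooth}
If $F\in\D_\kappa$, then $d(A_sF,A_tF)\le\gamma_\kappa|s-t|$ for all $s,t\ge0$.
\end{proposition}

\begin{proof}
For $\kappa=\infty$, apply Proposition~\ref{prop:basic}(i) and (ii). Let $\kappa<\infty$, write $\gamma=\gamma_\kappa$, and fix $x$. The function $\phi(\sigma)=F(x+\sigma\one)+\sigma$ is Lipschitz, with $1\le\phi'\le1+\kappa$ almost everywhere. The function
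\[
\Phi(s,\sigma)=\frac12\int_{-1}^1\phi(\sigma+su)\,du=A_sF(x+\sigma\one)+\sigma
\]
is continuous for $s\ge0$ and continuously differentiable for $s>0$. On $[-1,1]$, the positive and negative parts of $\gamma\pm u$ have integrals $(1+\gamma)^2/2$ and $(1-\gamma)^2/2$. Hence
\[
\gamma\,\partial_\sigma\Phi\pm\partial_s\Phi
=\frac12\int_{-1}^1(\gamma\pm u)\,\phi'(\sigma+su)\,du
\ge\frac{(1+\gamma)^2-(1+\kappa)(1-\gamma)^2}{4}=0 .
\]
It follows that $\Phi(s,0)\le\Phi(t,\gamma|s-t|)$ for all $s,t\ge0$. This is \eqref{eq:levy} with $\eta=\gamma|s-t|$.
\end{proof}

The number $\gamma_\kappa=\tanh(\frac14\log(1+\kappa))$ has the form of Birkhoff's contraction coefficient \cite{B}, which comes from a similar extremal problem for functions with bounded ratio.

The central step is the next one. When the smoothing width matches the distance, the exchange costs no more than it does in the relaxed space.

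\begin{proposition}[Exchange at unit speed]\label{prop:exchange}
Let $F,G\in\D_\kappa$ and $r>0$ with $d(F,G)\le r$. For $t\in[0,r]$, define
\[
B_t(x)=\frac1{2r}\int_{-(r-t)}^{r-t}F(x+u\one)\,du+\frac1{2r}\int_{-t}^{t}G(x+u\one)\,du .
\]
Then $B_t\in\D_\kappa$, $B_0=A_rF$, $B_r=A_rG$, and $d(B_s,B_t)\le|s-t|$.
\end{proposition}

\begin{proof}
The function $B_t$ is a mixture of translates of $F$ and $G$, so only the last claim needs proof. Let $0\le t<t+h\le r$. In $B_{t+h}(x+h\one)$, the integrand $F(x+u\one)$ is integrated over $[t-r+2h,\,r-t]$, and $G(x+u\one)$ is integrated over $[-t,\,t+2h]$. Therefore \eqref{eq:levy} gives
\[
B_{t+h}(x+h\one)-B_t(x)=\frac1{2r}\int_t^{t+2h}\big[G(x+u\one)-F(x+(u-r)\one)\big]du\ \ge\ -h .
\]
In $B_{t+h}(x-h\one)$, the two ranges are $[t-r,\,r-t-2h]$ and $[-t-2h,\,t]$, so
\[
B_t(x)-B_{t+h}(x-h\one)=\frac1{2r}\int_{-t-2h}^{-t}\big[F(x+(u+r)\one)-G(x+u\one)\big]du\ \ge\ -h .
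\]
Together these say that $d(B_t,B_{t+h})\le h$.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $m\ge1$, $\kappa\in(0,\infty]$, and $F,G\in\D_\kappa$ with $r=d(F,G)>0$.
\begin{enumerate}[label=(\alph*)]
\item The cdf $(F+G)/2$ is within distance $\mu_\kappa r$ of both $F$ and $G$.
\item There is a path in $\D_\kappa$ from $F$ to $G$ of length at most $C_\kappa r$. In particular, $d\le\ell\le3d$ on $\D$.
\item $N_\delta(F,G)\le3\lceil r/\delta\rceil-2$ for every $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $\kappa=\infty$, use Proposition~\ref{prop:basic}(ii). Otherwise put $\eta=\mu_\kappa r$, so that $\kappa(r-\eta)+r=2\eta$. By \eqref{eq:levy} and the Lipschitz property,
\[
G(x)\le F(x+\eta\one)+2\eta,\qquad F(x)\le G(x+\eta\one)+2\eta .
\]
Averaging each of these with $F(x)\le F(x+\eta\one)$ gives $d(F,(F+G)/2)\le\eta$. The bound for $G$ is symmetric.

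(b) Follow $s\mapsto A_sF$ from $s=0$ to $s=r$, then $t\mapsto B_t$, and then $s\mapsto A_sG$ from $s=r$ back to $s=0$. By Propositions~\ref{prop:smooth} and~\ref{prop:exchange}, the length is at most $\gamma_\kappa r+r+\gamma_\kappa r$.

(c) Let $n=\lceil r/\delta\rceil$. The case $n=1$ is trivial, so assume $n\ge2$. We replace integrals by sums. For $j=0,\dots,n$, put
\[
T_jF(x)=\sum_{i=1}^jF\big(x+(2i-j-1)\delta\one\big),\qquad E_j=\frac1n\,(T_{n-j}F+T_jG)\in\D .
\]
For $0\le j<n$, cancellation of common terms gives
\begin{align*}
n\big[E_{j+1}(x+\delta\one)-E_j(x)\big]&=G\big(x+(j+1)\delta\one\big)-F\big(x+(j+1-n)\delta\one\big),\\
n\big[E_j(x)-E_{j+1}(x-\delta\one)\big]&=F\big(x+(n-j-1)\delta\one\big)-G\big(x-(j+1)\delta\one\big).
\end{align*}
Since $d(F,G)\le n\delta$, both right-hand sides are at least $-n\delta$. Thus $d(E_j,E_{j+1})\le\delta$.

The cdf $E_0$ is a mixture of translates of $F$ by vectors of norm at most $(n-1)\delta$. Multiplying these vectors by $i/(n-1)$, for $i=0,\dots,n-1$, leads from $F$ to $E_0$ in $n-1$ steps. By Proposition~\ref{prop:basic}(i) and (ii), each step has size at most $\delta$. Likewise $n-1$ steps lead from $E_n$ to $G$. The total is $3n-2$.
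\end{proof}

\section{Optimality of the constants}\label{sec:lower}

The constructions above use only mixtures of diagonal translates of the data, whereas a general path may move different parts of the mass in different ways. We now show that this freedom gains nothing in the worst case.

\subsection{A family of bivariate pairs}

Fix parameters
\[
0<b\le r<p\le\tfrac1{12},
\]
and put $w=p-r$ and $\lambda=w/(r-b)$, with $\lambda=\infty$ if $b=r$. Define a nondecreasing right-continuous staircase $a:\R\to\R$ by
\[
a=0\ \text{ on }[-b,b),\qquad a(x)=\lambda(x-b)\ \text{ on }[b,2r-b),\qquad a(x+2r)=a(x)+2w .
\]
If $b=r$, then the second interval is empty and $a$ is a step function. If $b<r$, then $a$ is Lipschitz of modulus $\lambda$. In both cases $|a(x)-wx/r|\le w$ for all $x$, and
\begin{equation}\label{eq:flat}
a(2ir\pm s)=2iw\qquad\text{whenever } i\in\mathbb Z,\quad 0\le s\le b,\quad s<r .
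\end{equation}
Write $\clip{z}{c}=\min\{\max\{z,0\},c\}$, and set
\begin{align*}
f_0(x)&=\clip{a(x)}{1-2p}, & g_0(x)&=\clip{a(x-r)-r}{1-2p},\\
f_1(x)&=\clip{a(x)}{1}, & g_1(x)&=\clip{a(x+r)+r}{1}.
\end{align*}

\begin{definition}[Staircase pair]
The staircase pair with parameters $(r,b,p)$ is
\begin{align*}
F(x,y)&=\min\{f_0(x),\clip{1+wy/r}{1}\}+\big(f_1(x)-f_0(x)\big)\clip{y-1}{1},\\
G(x,y)&=\min\{g_0(x),\clip{1+wy/r}{1}\}+\big(g_1(x)-g_0(x)\big)\clip{y-1}{1}.
\end{align*}
\end{definition}

The lower bounds use only the sections
\begin{equation}\label{eq:sections}
F(\cdot,y)=f_0,\quad G(\cdot,y)=g_0\quad(0\le y\le1),\qquad F(\cdot,\infty)=f_1,\quad G(\cdot,\infty)=g_1 .
\end{equation}
Both distributions place a block of mass $2p$ above the line $y=1$. Under $F$ it lies at the right end of the staircase, and under $G$ it lies at the left end. Shifting the staircase by half a period hides this large displacement from the L\'evy metric.

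We shall use the integers $j=\lceil r/(2w)\rceil$ and $k=\lfloor(1-2p)/(2w)\rfloor$. Since $r+4w\le4p$ and $w<p$, they satisfy
\begin{equation}\label{eq:jk}
k-j\ \ge\ \frac{1-2p-r-4w}{2w}\ \ge\ \frac{1-6p}{2p}\ \ge\ \frac1{4p}\ \ge\ 3,
\qquad r\le2jw\le2kw\le1-2p .
\end{equation}

\begin{proposition}[Properties of the pair]\label{prop:pair}
The functions $F$ and $G$ are cdfs of measures on $[-2p/w,2p/w]^2$, and $d(F,G)=r$. If $b<r$, then both are Lipschitz of modulus $\lambda+2p$.
\end{proposition}

\begin{proof}
We have $a(x+r)+r=a(x-r)-r+2p$, and $\clip z1=\clip zc+\clip{z-c}{1-c}$ for $c\in[0,1]$. Hence
\[
f_1-f_0=\clip{a-1+2p}{2p},\qquad g_1-g_0=\clip{a(\cdot+r)+r}{2p}.
\]
Both functions increase from $0$ to $2p$. The second term of $F$, and that of $G$, is therefore the distribution function of a product measure of mass $2p$. The first term is the distribution function of the image of Lebesgue measure on $(0,1-2p)$ under the pair of generalized inverses of the two functions in the minimum. So $F$ and $G$ are cdfs.

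Their second coordinates lie in $[-r/w,2]$. From $|a(x)-wx/r|\le w$ we get $a(x+r)+r\le0$ for $x\le-2r-r^2/w$, and $a(x-r)-r\ge1$ for $x\ge2r+r(1+r)/w$. Since $2p/w=2+2r/w$, the claim about supports follows.

For $y\le1$, the function $F$ equals its first term. For $y\ge1$, it equals $(1-\chi)f_0(x)+\chi f_1(x)$ with $\chi=\clip{y-1}{1}$. If $b<r$, then the first expression has modulus $\max\{\lambda,w/r\}=\lambda$ and the second has modulus $\lambda+2p$. The same holds for $G$.

The definitions give
\[
g_0\le f_0\le g_0(\cdot+r)+r,\qquad f_1\le g_1\le f_1(\cdot+r)+r .
\]
With the two expressions above, these imply $F(x,y)\le G(x+r,y)+r$ and $G(x,y)\le F(x+r,y)+r$. Thus $d(F,G)\le r$. Finally, for $0\le\eta<r$, \eqref{eq:sections} and \eqref{eq:jk} give
\[
G(2kr+\eta,\tfrac12+\eta)+\eta\le g_0((2k+1)r)+\eta=2kw-r+\eta<2kw=F(2kr,\tfrac12).
\]
Hence $d(F,G)=r$.
\end{proof}

\subsection{Separation of the ambiguity sets}

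In a geodesic space, balls of radii $s$ and $t$ around $F$ and $G$ would be at distance $\max\{r-s-t,0\}$. Among cdfs they can remain almost as far apart as their centers.

\begin{proposition}[Separation]\label{prop:sep}
Let $F,G$ be the staircase pair, or its lift to $\R^m$. Suppose that $s,t\in[0,b]$, $s,t<r$ and $s+t<p$. If $H$ and $H'$ are cdfs with $d(H,F)\le s$ and $d(H',G)\le t$, then
\[
d(H,H')\ \ge\ (1-4p)\Big(1-\frac{s+t}{p}\Big)\,r\ >\ 0 .
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:basic}(iv), it suffices to treat $m=2$. Let $\tau=d(H,H')$. We may assume that $\tau\le r$. Put $y=\frac12-\tau$ and $e=p-s-t>0$. The numbers $y\pm s$ and $\frac12+t$ lie in $[0,1]$.

We first locate the upper block of mass under $H$. For $0\le i\le k$, \eqref{eq:flat} and \eqref{eq:jk} show that $f_0=f_1=2iw$ at the points $2ir\pm s$. By \eqref{eq:levy} and \eqref{eq:sections},
\begin{equation}\label{eq:pinned}
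|H(2ir,y)-2iw|\le s,\qquad H(2ir,\infty)\le2iw+s .
\end{equation}
The distribution condition makes $x\mapsto H(x,\infty)-H(x,y)$ nondecreasing. Taking $i=k$, we obtain
\begin{equation}\label{eq:little}
H(x,\infty)-H(x,y)\le2s\qquad\text{for }x\le2kr .
\end{equation}

We do the same for $H'$. Let $\xi=(2j+1)r$ and $c=2jw-r\in[0,1-2p]$. By \eqref{eq:flat}, we have $g_0(\xi+t)=c$ and $g_1(\xi-t)=c+2p$. Hence $H'(\xi,\frac12)\le c+t$ and $H'(\xi,\infty)\ge c+2p-t$. The distribution condition now gives
\begin{equation}\label{eq:much}
H'(x,\infty)-H'(x,\tfrac12)\ge2p-2t\qquad\text{for }x\ge\xi .
\end{equation}

Let $\xi\le x\le2kr-2\tau$. Applying in turn \eqref{eq:little}, \eqref{eq:levy}, \eqref{eq:much} and \eqref{eq:levy}, we find
\begin{align*}
H(x+2\tau,y)&\ge H(x+2\tau,\infty)-2s\\
&\ge H'(x+\tau,\infty)-\tau-2s\\
&\ge H'(x+\tau,\tfrac12)-\tau+2e\\
&\ge H(x,y)-2\tau+2e .
\end{align*}
So the increasing function $h(x)=H(x,y)+x$ gains at least $2e$ on every subinterval of $[\xi,2kr]$ of length $2\tau$. In particular, $\tau>0$.

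Let $n=k-j-1$. The interval $[2(j+1)r,2kr]$ has length $2nr$, and by \eqref{eq:pinned} the gain of $h$ on it is at most $2nw+2s+2nr=2np+2s$. Therefore
\[
\Big(\frac{nr}{\tau}-1\Big)e\ \le\ \Big\lfloor\frac{nr}{\tau}\Big\rfloor e\ \le\ np+s .
\]
Since $s+e\le p$, this yields $nre/\tau\le(n+1)p$. By \eqref{eq:jk} we have $n/(n+1)\ge1-4p$, and so $\tau\ge(1-4p)re/p$.
\end{proof}

The choice $b=r$ and $p=\sqrt r$, with $r\le1/144$, deserves separate mention. The pair is then supported in $[-3,3]^m$. Since $(1-4\sqrt r)(1-2\sqrt r)\ge1-6\sqrt r$, all cdfs $H,H'$ satisfy
\begin{equation}\label{eq:open}
d(H,F)<r\ \text{ and }\ d(H',G)<r\quad\Longrightarrow\quad d(H,H')\ge(1-6\sqrt r)\,r .
\end{equation}
The two open balls of radius $r=d(F,G)$ are thus almost at distance $r$ from each other.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $m\ge2$ and $\kappa\in(0,\infty]$. In each of the following cases there are a compact cube $S\subset\R^m$ and a number $r_0>0$ such that, for every $r\in(0,r_0]$, some pair $F,G\in\cdf(S)$ with $d(F,G)=r$ has the stated property.
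\begin{enumerate}[label=(\alph*)]
\item Given $\theta\in(0,\mu_\kappa)$: $F,G\in\D_\kappa$, and no cdf is within distance $\theta r$ of both.
\item $F,G\in\D_\kappa$, and
\[
\ell(F,G)\ \ge\
\begin{cases}
\big(C_\kappa-5\sqrt{1+\kappa}\;r\big)\,r&\text{if }\kappa<\infty,\\[2pt]
\big(3-8\sqrt r\big)\,r&\text{if }\kappa=\infty.
\end{cases}
\]
\item Given $\theta>0$, and with no Lipschitz requirement: $N_\delta(F,G)=3\lceil r/\delta\rceil-2$ for $\delta=\theta r$.
\end{enumerate}
Consequently, the supremum of $\ell(F,G)/d(F,G)$ over distinct $F,G\in\D_\kappa$ equals $C_\kappa$.
\end{theorem}

\begin{proof}
We use lifts of staircase pairs. In each case $p\to0$ and $p/w$ stays bounded as $r\to0$. So the parameters are admissible for small $r$, and Proposition~\ref{prop:pair} provides the cube $S$.

(a) Choose $\theta'$ with $\max\{\theta,\frac12\}<\theta'<\mu_\kappa$, and let $b=\theta'r$ and $p=2\theta'r$. Then $\lambda=(2\theta'-1)/(1-\theta')<\kappa$, so $F,G\in\D_\kappa$ for small $r$. Proposition~\ref{prop:sep} with $s=t=\theta r$ shows that the two balls are disjoint.

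(b) Let $q=\sqrt{1+\kappa}-r$ if $\kappa<\infty$, and $q=r^{-1/2}$ if $\kappa=\infty$. For small $r$ we have $q>1$. Take
\[
p=qr,\qquad b=\frac{qr}{q+1}.
\]
Then $b<r$, $2b<p$ and $\lambda=q^2-1$. If $\kappa<\infty$, then $\lambda+2p\le(q+r)^2-1=\kappa$. Thus $F,G\in\D_\kappa$.

Let $(H_u)$ be a continuous path of cdfs from $F$ to $G$. Since $b<r$, there is $u_1$ with $d(F,H_{u_1})=b$. By Proposition~\ref{prop:sep}, the closed balls of radius $b$ around $F$ and $G$ are disjoint, so $d(H_{u_1},G)>b$. Hence there is $u_2>u_1$ with $d(H_{u_2},G)=b$. By Proposition~\ref{prop:sep} again, the length of the path is at least
\[
2b+d(H_{u_1},H_{u_2})\ \ge\ \frac{2qr}{q+1}+(1-4qr)\Big(1-\frac2{q+1}\Big)r\ \ge\ \Big(3-\frac4{q+1}-4qr\Big)r .
\]
If $\kappa=\infty$, then each of the two subtracted terms is at most $4\sqrt r$. If $\kappa<\infty$, then $3-4/(q+1)\ge C_\kappa-r$, because the function $q\mapsto4/(q+1)$ is nonexpansive on $[1,\infty)$. Together with $r+4qr\le5\sqrt{1+\kappa}\,r$, this gives the bound.

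(c) Take the pair in \eqref{eq:open}, and let $n=\lceil1/\theta\rceil$. Since $(n-1)\theta<1$, we have $(n-1)\delta<(1-6\sqrt r)r$ for small $r$. Suppose that $N_\delta(F,G)\le3n-3$. Repeating terms if necessary, we obtain a chain $H_0,\dots,H_{3n-3}$. Each of the distances
\[
d(F,H_{n-1}),\qquad d(H_{n-1},H_{2n-2}),\qquad d(H_{2n-2},G)
\]
is at most $(n-1)\delta$, which contradicts \eqref{eq:open}. Theorem~\ref{thm:upper}(c) gives equality.

The last assertion follows from (b) and Theorem~\ref{thm:upper}(b).
\end{proof}

By parts (a) of the two theorems, no rule for selecting a cdf close to both sources has a better worst-case constant than their plain average, the linear opinion pool of \cite{St}.

One might instead hope to recover the relaxed value $r-\delta$ by regularizing the data. This is possible, but the required perturbation is asymptotically as large as the distance between the sources.

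\begin{corollary}[Regularizing the data]\label{cor:reg}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $F_0,G_0\in\D$ and $r=d(F_0,G_0)>0$. Then $A_rF_0$ and $A_rG_0$ are within distance $r$ of $F_0$ and $G_0$, respectively, and $v(\delta;A_rF_0,A_rG_0)\le r-\delta$ for all $\delta\in[0,r]$.
\item Let $m\ge2$ and $0<r\le1/144$. There are $F_0,G_0\in\D$ at distance $r$ with the following property. If $F',G'\in\D$ are within distance $\sigma<r$ of $F_0$ and $G_0$, respectively, then $v(\delta;F',G')\ge(1-6\sqrt r)r$ for all $\delta\in[0,r-\sigma)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use Proposition~\ref{prop:smooth} and take $H=B_{r-\delta}$ from Proposition~\ref{prop:exchange}. For (b), take the pair in \eqref{eq:open}. Every feasible $H$ has $d(H,G_0)<r$, and $d(F',F_0)<r$, so \eqref{eq:open} bounds $d(F',H)$ from below.
\end{proof}

\begin{remark}[Scope]
The constants $\mu_\kappa$ and $C_\kappa$ remain optimal for data with smooth densities. Indeed, convolution with a mollifier supported in $[-\varepsilon,\varepsilon]^m$ preserves $\D_\kappa$ and moves a cdf by at most $\varepsilon$ in $d$, hence by at most $3\varepsilon$ in $\ell$. We have not determined the worst case of $\ell$ at a fixed distance $r$, nor the worst case of $v$ for all ratios $\delta/r$ when $\kappa<\infty$.
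\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Two atoms and the discretization scheme}

The obstruction is already visible for very small data sets. Let $S=[-1,1]^2$ and $0<r\le1/8$. Let $F_0$ place mass $\frac12$ at each of $(0,0)$ and $(2r,2r)$, and let $G_0$ place mass $\frac12$ at each of $(r,r)$ and $(-r,3r)$. Inspection of the atoms gives $F_0\le G_0(\cdot+r\one)$ and $G_0\le F_0(\cdot+r\one)$, so $d(F_0,G_0)\le r$.

For a cdf $H$, let $M(H)=H(0,\infty)-H(0,2r)$ be the mass of $(-\infty,0]\times(2r,\infty)$. If $s=d(H,F_0)<r$, then
\begin{equation}\label{eq:atoms}
M(H)\le H(r,\infty)-H(r,r)\le(\tfrac12+s)-(\tfrac12-s)<\tfrac14 .
\end{equation}
If $d(H,G_0)<r$, then
\begin{equation}\label{eq:atoms2}
H(0,\infty)\ge\tfrac12-r\quad\text{and}\quad H(0,2r)\le r,\qquad\text{so that}\quad M(H)\ge\tfrac14 .
\end{equation}
The two open balls of radius $r$ are therefore disjoint. It follows that $d(F_0,G_0)=r$ and
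\[
v(\delta;F_0,G_0)=\begin{cases}r&\text{if }\delta<r,\\ 0&\text{if }\delta\ge r.\end{cases}
\]
As long as the ambiguity set excludes $F_0$, none of its cdfs fits $F_0$ better than its center does. Moreover, for $\delta=r/2$ every solution of the relaxed problem is at distance $r/2$ from both $F_0$ and $G_0$. By disjointness of the balls, no cdf is closer to that solution than the data are.

Now let $\delta=r$. The unique solution of Problem~\ref{prob:cdf} is $F_0$. It is not a limit of strictly feasible cdfs, so the Slater-type Assumption~2 of \cite{DRU} fails for $\mathcal F=\cdf(S)$.

The conclusion of their convergence theorem \cite[Thm.~4]{DRU} fails as well. For a box partition of $S$, the discretized constraint $\eta_\rho^+(H,G_0)\le r$ of \cite[Problem~2]{DRU} reads
\[
G_0(u)\le H(l+r\one)+r,\qquad H(u)\le G_0(l+r\one)+r\qquad\text{for every box }[l,u].
\]
Each interior point $z$ of $S$ satisfies $l_i<z_i\le u_i$, $i=1,2$, for some box. For $z=(-r,3r)$, the first inequality gives $H(0,\infty)\ge\frac12-r$. For $z=(0,2r)$, we have $G_0(l+r\one)=0$, so the second inequality gives $H(0,2r)\le r$. Thus \eqref{eq:atoms2} holds, and \eqref{eq:atoms} forces $d(H,F_0)\ge r$.

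Hence, on every box partition, every cdf that satisfies the discretized constraint is at distance at least $r$ from the true solution. Such cdfs do exist among the epi-splines. On a product grid of mesh at most $r/2$, it suffices to move the atoms of $G_0$ to nearest grid points.

\subsection{Tracking with bounded growth}

In the underwater vehicle application of \cite{DRU}, a planar cdf evolves in time. Suppose that estimates $F_i\in\D_\kappa$ are given at times $t_1<\dots<t_n$, with $d(F_i,F_{i+1})\le t_{i+1}-t_i$. By Theorem~\ref{thm:upper}(b), they extend to a trajectory in $\D_\kappa$ that is Lipschitz in time with modulus $C_\kappa$. By Theorem~\ref{thm:lower}(b), no smaller modulus can be guaranteed, even for two observation times and with arbitrary cdfs allowed in between. For the growth bound $\kappa=1$ used in \cite[Sect.~4.2]{DRU}, the optimal modulus is $7-4\sqrt2\approx1.34$. It equals $2$ for $\kappa=8$, and it equals $3$ when there is no growth bound.

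\begin{thebibliography}{99}

\bibitem{AN} C.~Ayhan and T.~Needham. Equivalence of landscape and erosion distances for persistence diagrams. arXiv:2506.21488, 2025.

\bibitem{B} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85:219--227, 1957.

\bibitem{DRU} J.~Deride, J.~O. Royset, and F.~Urrea. A variational approach to a cumulative distribution function estimation problem under stochastic ambiguity. arXiv:2309.00070, 2023.

\bibitem{McS} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.

\bibitem{MMPV} I.~Montes, E.~Miranda, R.~Pelessoni, and P.~Vicig. Sklar's theorem in an imprecise setting. \emph{Fuzzy Sets and Systems}, 278:48--66, 2015.

\bibitem{OS} M.~Omladi\v c and N.~Stopar. Final solution to the problem of relating a true copula to an imprecise copula. arXiv:1904.07712, 2019.

\bibitem{PS} S.~Park and D.~Slep\v cev. Geometry and analytic properties of the sliced Wasserstein space. arXiv:2311.05134, 2023.

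\bibitem{RW} J.~O. Royset and R.~J-B Wets. Variational theory for optimization under stochastic ambiguity. \emph{SIAM J. Optim.}, 27:1118--1149, 2017.

\bibitem{St} M.~Stone. The opinion pool. \emph{Ann. Math. Statist.}, 32:1339--1342, 1961.

\bibitem{V} O.~Vipond. Local equivalence of metrics for multiparameter persistence modules. arXiv:2004.11926, 2020.

\end{thebibliography}

\end{document}
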